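# A Covariance Proof of the OLion Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The OLion optimizer steps along the entrywise sign of an orthogonalized gradient. Wang, Shen and Zhang proved a descent and convergence theorem for it under a diagonal-isotropy assumption, using a surrogate for the gradient and a cancellation lemma for the residual. We prove the same theorem, with the same hypotheses and constants, in two displayed lines and with no lemma. When a singular pair of the gradient is drawn uniformly at random, the quantities in the theorem become means and standard deviations, and the descent bound says that a correlation is at least $-1$. We also show that the theorem implies this inequality in return, and that its coefficient is attained whenever it is positive.

## 1 Introduction

A convergence proof for a first-order method usually starts by comparing the update with the gradient $G$. For sign descent [2] their inner product is the entrywise $\ell_1$ norm of $G$. For the polar factor $Q$ used by Muon [3] it is the nuclear norm. OLion [1] composes the two operations and moves along $S=\operatorname{sign}(Q)$. The inner product $\langle G,S\rangle$ is then no longer a norm, and it can be negative [4].

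The main theorem of Wang, Shen and Zhang [1, Theorem 4.4] rests on the bound
$$\langle G,S\rangle\ \ge\ \|Q\|_1\,\alpha\,(1-\varepsilon\rho).$$
Here $\alpha$ is the mean singular value, $\rho$ measures the spread of the singular values, and $\varepsilon$ is the parameter of their isotropy assumption. Their proof approximates $G$ by $\alpha Q$ and controls the error with a separate matrix lemma.

The form of the bound suggests a question. *Can the factor $1-\varepsilon\rho$ be read off directly from the definitions?*

It can, because $\rho$ and $\varepsilon$ describe the same statistic, the ratio of a standard deviation to a mean, for two random variables. Up to a factor of the rank, $\langle G,S\rangle$ is the mean of their product.

**Contributions.** First, we prove the theorem of [1] at full strength from linearity and one use of Cauchy–Schwarz, with no surrogate matrix, residual lemma or trace calculation. Second, we give explicit constants for the gradient-norm rate discussed in [1], and show that a $T^{-1/2}$ rate needs no density condition on $Q$. Finally, we show that the factor $1-\varepsilon\rho$ is sharp and that Cauchy–Schwarz can be recovered from the theorem.

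## 2 Related Work

### 2.1 Sign-after-orthogonalization updates

**The OLion analysis.** The closest work is [1, Lemma 4.3 and Appendices D–E], which is the only earlier proof of the theorem that we know. The assumption, the stationarity measure, the scores $u_k^\top Sv_k$ and the fact that they sum to $\|Q\|_1$ all come from there. Passing from an inner-product bound to convergence by smoothness and summation is standard; see [2].

**SignMuon.** Mishra et al. [5] study the same direction in distributed training and prove stationarity bounds under different alignment hypotheses. Smirnova and Kravatskiy [4] give a $4\times4$ gradient with $\langle G,S\rangle<0$, so descent requires some hypothesis.

### 2.2 Means of products

**Covariance bounds.** The mean of a product minus the product of the means is the covariance, also called the Chebyshev functional [6]. Its bound by the product of the standard deviations is classical. Covariances have long been used to compare weighted and unweighted averages, by Bortkiewicz for index numbers [7] and more recently in demography [8]. The same estimate underlies the link between $\chi^2$-robust optimization and variance regularization [9].

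**Positioning of this work.** We claim no new inequality. The covariance below is, up to a factor of the rank, the centered sum that [1, Appendix D] reaches after its matrix reductions and also bounds by Cauchy–Schwarz. Our contribution is to identify the whole inner-product bound, main term included, with the covariance bound. This makes those reductions unnecessary and leads to the converse in Section 5.

## 3 Preliminaries

**Notation.** For matrices in $\mathbb R^{d_1\times d_2}$, write $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$ and $\|A\|_1=\sum_{ij}|A_{ij}|$. The Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_*$. The sign acts entrywise, and $\operatorname{sign}(0)$ may be any fixed number in $[-1,1]$. For a random variable $x$, let $\operatorname{sd}(x)=(\mathbb E[(x-\mathbb Ex)^2])^{1/2}$.

**The OLion direction.** Let $G$ have rank $r\ge1$ and compact singular value decomposition (SVD) $U\Sigma V^\top$, with singular triples $(\sigma_k,u_k,v_k)$. The matrix, its polar factor and its OLion direction are
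$$G=\sum_{k=1}^r\sigma_k\,u_kv_k^\top,\qquad Q=\sum_{k=1}^r u_kv_k^\top,\qquad S=\operatorname{sign}(Q).\tag{1}$$
For $G=0$ we take $Q=0$. A subscript $t$ marks a quantity computed from $G_t=\nabla f(X_t)$. Deterministic OLion is the iteration
$$X_{t+1}=X_t-\eta_tS_t,\qquad \eta_t\ge0.$$

## 4 Method: A Random Singular Pair

### 4.1 Assumptions

The hypotheses are those of [1, Assumptions 4.1 and 4.2].

**Assumption 4.1 (Smoothness and a lower bound).** The objective $f$ is differentiable, $f\ge f_{\inf}$ everywhere, and every pair $X,Y$ satisfies
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_F^2.$$

**Assumption 4.2 (Diagonal isotropy with parameter $\varepsilon\ge0$).** Each nonzero gradient $G_t$ has a compact SVD for which, omitting the subscript $t$,
$$\Big\|\operatorname{diag}(U^\top SV)-\frac{\|Q\|_1}{r}\mathbf 1\Big\|_2\le\varepsilon\,\frac{\|Q\|_1}{\sqrt r}.$$

**Auxiliary quantities.** As in [1], put
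$$\alpha=\frac1r\sum_{k=1}^r\sigma_k,\qquad \rho=\frac{\|\Sigma-\alpha I\|_F}{\alpha\sqrt r},\qquad \Phi=\|Q\|_1\,\alpha\,(1-\varepsilon\rho).\tag{2}$$
All three are set to zero when $G=0$.

### 4.2 Convergence Analysis

**Theorem 4.3 (Descent and convergence; [1, Theorem 4.4]).** *Under Assumptions 4.1 and 4.2, every step of deterministic OLion satisfies*
$$f(X_{t+1})\le f(X_t)-\eta_t\Phi_t+\frac L2\eta_t^2d_1d_2,\tag{3}$$
*and for every $T\ge1$,*
$$\sum_{t=0}^{T-1}\eta_t\Phi_t\le f(X_0)-f_{\inf}+\frac L2d_1d_2\sum_{t=0}^{T-1}\eta_t^2.\tag{4}$$

*Proof.* Fix $t$ and omit it. We claim that $\langle G,S\rangle\ge\Phi$. Both sides vanish if $G=0$. Otherwise, draw $k$ uniformly from $\{1,\dots,r\}$ and let $\sigma=\sigma_k$ and $m=u_k^\top Sv_k$. Pairing the two sums in (1) with $S$ gives
$$\langle G,S\rangle=r\,\mathbb E[\sigma m],\qquad \|Q\|_1=\langle Q,S\rangle=r\,\mathbb Em.\tag{5}$$
By (2), $\mathbb E\sigma=\alpha$ and $\operatorname{sd}(\sigma)=\rho\alpha$. Assumption 4.2, divided by $\sqrt r$, reads $\operatorname{sd}(m)\le\varepsilon\,\mathbb Em$. Hence, by Cauchy–Schwarz,
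$$\mathbb E[\sigma m]-\alpha\,\mathbb Em=\mathbb E\big[(\sigma-\alpha)(m-\mathbb Em)\big]\ \ge\ -\operatorname{sd}(\sigma)\operatorname{sd}(m)\ \ge\ -\varepsilon\rho\,\alpha\,\mathbb Em.\tag{6}$$
Multiplying by $r$ proves the claim. Since $\|S\|_F^2\le d_1d_2$, Assumption 4.1 with $Y=X-\eta S$ now gives (3). Summing (3) over $t<T$ and using $f(X_T)\ge f_{\inf}$ gives (4). $\square$

**Comparison with the earlier proof.** Before it applies Cauchy–Schwarz, the argument in [1] takes four steps:

1. It splits $G$ into $\alpha Q$ and a residual, and evaluates the first part against $S$.
2. It rewrites the residual term as $\operatorname{tr}((\Sigma-\alpha I)U^\top SV)$ and reduces this trace to a diagonal sum.
3. It finds the mean score by a second trace calculation.
4. It splits the score vector into a constant part and a fluctuation, and cancels the constant part.

Here the only matrix computation is (5), which is linearity. The two splittings are replaced by the usual formula for a covariance, the equality in (6).

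**Discussion and interpretation.** By (5), the first-order decrease is exactly
$$\langle G,S\rangle=\alpha\|Q\|_1+r\operatorname{Cov}(\sigma,m).$$
It falls below $\alpha\|Q\|_1$ precisely when singular values and scores are negatively correlated. The measure $\Phi$ accounts for the worst case, correlation $-1$.

The proof never uses that the $u_k$ or the $v_k$ are orthonormal. It therefore also applies to an inexact polar factor $Q=\sum_kp_ku_kv_k^\top$ with all $p_k>0$, such as a Newton–Schulz output with positive gains. One replaces $u_k$ by $p_ku_k$ and $\sigma_k$ by $\sigma_k/p_k$ throughout, including in Assumption 4.2 and in (2).

For the exact polar factor, [1] describes how a density condition on $Q_t$ and a flatness condition on the spectrum turn (4) into a gradient-norm rate. Part (b) below is a precise version. Part (a) shows that density affects only the constant.

**Corollary 4.4 (Gradient-norm rates).** *In Theorem 4.3, let $L>0$ and $\Delta=f(X_0)-f_{\inf}>0$, and take $\eta_t=\sqrt{2\Delta/(Ld_1d_2T)}$. Suppose that $\varepsilon\rho_t\le1-\delta$ for all $t$, where $\delta>0$.*

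*(a) We have*
$$\frac1T\sum_{t<T}\|G_t\|_F\le\frac1T\sum_{t<T}\|G_t\|_*\le\frac1\delta\sqrt{\frac{2L\Delta\,d_1d_2}{T}}.$$

*(b) If also $\rho_t\le\bar\rho$ and $\|Q_t\|_1\ge c\sqrt{r_td_1d_2}$ for all $t$, where $c>0$, then*
$$\frac1T\sum_{t<T}\|G_t\|_F\le\frac{\sqrt{1+\bar\rho^2}}{c\,\delta}\sqrt{\frac{2L\Delta}{T}}.$$

Appendix A contains the proof.

## 5 Sharpness

The scores come from the sign of a polar factor, so one might hope that they have extra structure that improves on (6) or avoids it. The next result shows that, up to scale, any positive vector occurs as a score vector. We regard a vector in $\mathbb R^r$ as a random variable through a uniformly chosen coordinate.

**Proposition 5.1 (Converse and equality cases).**

*(a) For all $\sigma,w\in(0,\infty)^r$, there is an instance of Theorem 4.3, in suitable dimensions, for which (3) at $t=0$ yields, as $\eta_0\downarrow0$,*
$$\operatorname{Cov}(\sigma,w)\ge-\operatorname{sd}(\sigma)\operatorname{sd}(w).\tag{7}$$

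*(b) For all $\varepsilon,\rho\ge0$ with $\varepsilon\rho<1$, there is an instance with parameter $\varepsilon$, with $\rho_0=\rho$, and with $\langle G_0,S_0\rangle=\Phi_0$. On this instance, (3) fails for small $\eta_0>0$ if $\Phi_0$ is replaced by any larger number.*

Appendix B contains the proof.

Adding constants to $\sigma$ and $w$ changes neither side of (7), so (7) extends to all real vectors. Taking $\sigma=(x,-x)$ and $w=(-y,y)$ then gives $x^\top y\le\|x\|_2\|y\|_2$. Thus any proof of Theorem 4.3 also yields Cauchy–Schwarz in every dimension, which is the only outside fact our proof uses.

## 6 Conclusion

The OLion descent theorem is the covariance bound for the singular value and the sign score of a random singular pair, followed by the standard smoothness step. This gives a proof without auxiliary lemmas and shows that the coefficient $1-\varepsilon\rho$ cannot be improved under the stated assumptions. Like the original theorem, our results concern full gradients without momentum. A natural next question is how singular values and scores are correlated during training, since any lower bound above $-1$ on that correlation would strengthen (6).

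## Appendix A: Proof of Corollary 4.4

With the stated step size, the right side of (4) equals $2\Delta$. Therefore
$$\frac1T\sum_{t<T}\Phi_t\le\sqrt{\frac{2L\Delta\,d_1d_2}{T}}.$$
It remains to bound $\Phi$ from below. The bounds that follow are trivial for $G=0$, so assume $G\neq0$.

(a) The matrix $Q$ has operator norm $1$, so its entries lie in $[-1,1]$ and $\|Q\|_1\ge\|Q\|_F^2=r$. Hence $\Phi\ge\delta r\alpha=\delta\|G\|_*\ge\delta\|G\|_F$.

(b) We have $\|G\|_F^2=r\,\mathbb E[\sigma^2]=r\alpha^2(1+\rho^2)$. Hence
$$\Phi\ge c\,\delta\sqrt{d_1d_2}\,\sqrt r\,\alpha\ge\frac{c\,\delta\sqrt{d_1d_2}}{\sqrt{1+\bar\rho^2}}\,\|G\|_F.\qquad\square$$

## Appendix B: Proof of Proposition 5.1

**Step 1: Prescribing the scores.** Multiplying $w$ by a positive constant affects neither the validity of (7) nor the ratio $\operatorname{sd}(w)/\mathbb Ew$. So assume $\min_kw_k\ge1$, and choose an integer $n\ge2$ with $\sqrt n\ge\max_kw_k$.

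On the Euclidean unit sphere of $\mathbb R^n$, the $\ell_1$ norm takes every value in $[1,\sqrt n]$, by continuity. We can therefore choose unit vectors $u_1,\dots,u_r\in\mathbb R^{nr}$ with disjoint supports and $\|u_k\|_1=w_k$.

Let $V=I_r$ and $G=U\operatorname{diag}(\sigma)$. This is a compact SVD with $Q=U$. Its $k$-th score is $u_k^\top\operatorname{sign}(u_k)=w_k$.

**Step 2: The objective.** Let $f(X)=\arctan\langle G,X\rangle$ and $X_0=0$. Since $|\arctan''|\le1$, Assumption 4.1 holds with $L=\|G\|_F^2$ and $f_{\inf}=-\pi/2$. Every gradient of $f$ is a positive multiple of $G$, and $G_0=G$. Thus Assumption 4.2 holds at every step with $\varepsilon=\operatorname{sd}(w)/\mathbb Ew$. By (2) and (5),
$$\lim_{\eta_0\downarrow0}\frac{f(X_0)-f(X_1)}{\eta_0}=\langle G,S\rangle=r\,\mathbb E[\sigma w],\qquad \Phi_0=r\big(\mathbb E\sigma\,\mathbb Ew-\operatorname{sd}(\sigma)\operatorname{sd}(w)\big).\tag{8}$$
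Dividing (3) by $\eta_0$ and letting $\eta_0\downarrow0$ gives (7). This proves (a).

**Step 3: Equality.** Since $\varepsilon\rho<1$, there are positive integers $p,q$ such that $a=\sqrt{q/p}$ satisfies $\rho<a$ and $\varepsilon a<1$. Let $z\in\mathbb R^{p+q}$ have $p$ entries equal to $a$ and $q$ entries equal to $-1/a$. Then $\mathbb Ez=0$ and $\mathbb E[z^2]=1$.

The vectors $\sigma=\mathbf 1+\rho z$ and $w=\mathbf 1-\varepsilon z$ are positive and have mean $1$. Their standard deviations are $\rho$ and $\varepsilon$, and $\mathbb E[\sigma w]=1-\varepsilon\rho$. So (7) is an equality for this pair, and remains one after $w$ is rescaled.

Apply Steps 1 and 2 to this pair. The limit in (8) then equals $\Phi_0$, so (3) with any larger coefficient fails for all sufficiently small $\eta_0>0$. This proves (b). $\square$
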